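# Communication Complexity of Distributed Convex Optimization with Approximately Related Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the round complexity of distributed convex optimization when the local functions are similar only up to an error $\eta$ in their values. If their differences are exactly affine, one round solves the problem. We show that if the differences are within $\eta$ of affine, the optimal error after $T$ rounds is $\Theta(\min\{1/T,\ \eta+\sqrt\eta/T\})$ for Lipschitz functions in high dimension, and we give the analogous rate for smooth functions. As a consequence, a perturbation far below the target accuracy can square the number of rounds needed under Hessian similarity. If the functions themselves are within $\eta$ of their average, one-shot averaging is optimal, with the exact constant, among algorithms using up to $1/(24\eta)$ rounds. The lower bounds place no structural restriction on the algorithm, and allow messages of length exponential in the dimension.

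## 1 Introduction

Suppose that $m$ machines hold convex functions $F_1,\ldots,F_m$, one each, and wish to solve

$$\min_{\mathbf w\in\mathcal W}F(\mathbf w),\qquad F(\mathbf w)=\frac1m\sum_{i=1}^mF_i(\mathbf w),$$

where $\mathcal W$ is the Euclidean unit ball in $\mathbb R^d$. In learning applications the local functions tend to resemble each other, and one would like to know how many rounds of communication this saves.

Arjevani and Shamir [1] studied this question for algorithms whose iterates obey a span condition. For quadratics whose coefficients differ by $\delta$, they proved that accuracy $\epsilon$ requires $\Omega(\sqrt{\delta/\epsilon})$ rounds, and $\Omega(\sqrt{\delta/\lambda}\log(1/\epsilon))$ rounds under $\lambda$-strong convexity. For unrestricted algorithms, they showed that a single round with $o(d^2)$ bits may gain only a constant factor over minimizing one local function. They left open both the treatment of related non-smooth functions and lower bounds for several unrestricted rounds.

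The subsequent theory measures similarity through derivatives. However, the most basic statistical guarantee, uniform convergence, concerns function *values*. For linear predictors with Lipschitz losses it holds at a dimension-free rate [5], whereas gradients of non-smooth models need not converge at such a rate [9]. We therefore ask what similarity is worth when it holds only up to an error $\eta$ in the values. Our results, for 1-Lipschitz local functions, are as follows.

- **Close values.** If $|F_i-F|\le\eta$, averaging the local minimizers gives error $\eta$ in one round. We prove that error $0.99\eta$ requires $\Omega(1/\eta)$ rounds, as many as for unrelated functions.

- **Almost affine differences.** If each $F_i-F$ is within $\eta$ of an affine function of slope at most $\delta$, we prove that the error after $T$ rounds can be $\Omega(\min\{\delta,\sqrt\eta,1/T\}/T)$, even for 1-smooth functions. In particular, if the similarity condition of [1] holds only up to $\eta=\delta^2$, the round complexity rises from $\sqrt{\delta/\epsilon}$ to $\delta/\epsilon$ throughout $\delta^2\ll\epsilon\ll\delta$.

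- **A matching algorithm.** Together, these bounds are tight up to constants for all $\delta$, $\eta$ and $T\ge2$. They are attained with one vector per machine per round.

The main tool is a lower bound for pointer chasing in which the two inputs are almost equal everywhere off the path being chased. Such correlation is unavoidable: no distribution with independent inputs can prove the second result.

### Related Work

Kovalev et al. [13] match the smooth bounds of [1] for unconstrained problems with $\delta$-close Hessians. Zhang and Jaillet [24] formalize similarity for non-smooth functions and match the bounds sketched in [1] for close subgradients. Without similarity, $O(1/\epsilon)$ rounds suffice for Lipschitz functions [14, 18]. The multi-round lower bounds in this line of work use span or oracle models. Acceleration is known to be sensitive to oracle errors [7], but here every machine knows its own function exactly.

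For unrestricted protocols, [21, 12, 10] bound the total number of bits, and [2, 11] give tradeoffs between rounds and bits for exact problems in fixed dimension. These works do not assume similarity.

Our proofs use several existing ideas. We combine pointer chasing [17, 15] with the Hellinger-distance argument of Bar-Yossef et al. [3] for the gap version of $\ell_\infty$ distance. The hard functions start from the chain of absolute values in [1]. They use flat regions to conceal directions, as in [22], and exponentially many nearly orthogonal vectors, as in [8]. The algorithm combines the smoothing approach suggested in [1] (see also [16, 23]) with a version of the classical square-root stability of Chebyshev centers [20].

## 2 Notation and Framework

Norms are Euclidean, and local functions are finite and convex on $\mathbb R^d$. We call a function 1-Lipschitz if its subgradients on $\mathcal W$ have norm at most 1, and 1-smooth if its gradient is 1-Lipschitz on $\mathcal W$.

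A *$(T,B)$-algorithm* runs for $T$ rounds. In each round every machine broadcasts a message of a prescribed length, with at most $B$ bits sent in total. A message may depend arbitrarily on the sender's function, earlier rounds and shared randomness. A designated machine then outputs $\hat{\mathbf w}\in\mathcal W$. The *error* is $\mathbb E[F(\hat{\mathbf w})]-\min_{\mathcal W}F$. For upper bounds we follow [1] and count a real vector as $\tilde O(d)$ bits.

**Definition 1.** The local functions are *$(\delta,\eta)$-related* if there are affine functions $\ell_1,\ldots,\ell_m$, with $\sum_i\ell_i=0$ and $\|\nabla\ell_i\|\le\delta$, such that

$$|F_i(\mathbf w)-F(\mathbf w)-\ell_i(\mathbf w)|\le\eta\qquad\text{for all } i \text{ and all }\mathbf w\in\mathcal W .$$

The machines know $\delta$ and $\eta$, but not the $\ell_i$. We allow $\delta=\infty$, and write

$$\zeta=\min\{\delta,\sqrt\eta\}.$$

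For example, consider linear prediction with a bounded Lipschitz loss and $n_0$ bounded examples per machine. If all examples come from one distribution, the definition holds with high probability for $\delta=0$ and $\eta=\tilde O(1/\sqrt{n_0})$. For the logistic loss, labels enter only through a linear term. The same $\eta$ therefore applies, with $\delta=O(1)$, when only the feature distribution is shared. As in [1], our lower bounds concern the worst case allowed by the definition, and do not cover randomly partitioned data.

## 3 Lower Bounds for Arbitrary Algorithms

### 3.1 Local Functions with Close Values

**Theorem 1.** *Let $m$ be even, $T,B\ge1$, $\eta>0$, $\alpha\in(0,1)$, and $d\ge\mathrm{poly}(T/\alpha)\log(2B)$. For every $(T,B)$-algorithm there are 1-Lipschitz, $(0,\eta)$-related functions on which its error is at least*

$$(1-\alpha)\min\Big\{\eta,\frac1{24T}\Big\}.$$

*If the functions must also be 1-smooth, the same holds with $(1-\alpha)\min\{\eta,\ \alpha/(24T)^2\}$.*

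Compare this with one-shot averaging [25]. Let $\mathbf w_i$ minimize $F_i$ over $\mathcal W$, and let $\bar{\mathbf w}$ be the mean of these points. Then

$$F(\bar{\mathbf w})\le\frac1m\sum_iF(\mathbf w_i)\le\frac1m\sum_iF_i(\mathbf w_i)+\eta\le\min_{\mathcal W}F+\eta .$$

Thus, as the dimension grows, the optimal error tends to exactly $\eta$ for every $1\le T\le1/(24\eta)$. Returning $\mathbf w_1$ without communicating already gives $2\eta$. For non-quadratic functions, the one-round phenomenon of [1, Thm. 3] therefore persists for many rounds.

The proof, given in the appendix, hides a chain as a path in a large tree. One group of machines knows the even steps of the path, and the other knows the odd steps. Taking the maximum with a public convex function makes the two local functions uniformly close without revealing the path.

### 3.2 Local Functions with Almost Affine Differences

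Our main result concerns $\delta>0$. One might expect the machines to identify the affine terms, subtract them, and reach error $O(\eta)$ in a few rounds. This is impossible.

**Theorem 2.** *There are numerical constants $c,c'\in(0,1)$ for which the following holds. Let $m$ be even, $T,B\ge1$, $\delta,\eta>0$, $0<\lambda\le c/T^2$, and $d\ge\mathrm{poly}(T,1/\lambda,1/\zeta)\log(2B)$. For every $(T,B)$-algorithm there are 1-Lipschitz, 1-smooth, $\lambda$-strongly convex, $(\delta,\eta)$-related functions on which its error is at least*

$$c'\min\Big\{\lambda,\frac{\zeta^2}{\lambda T^2}\Big\}.$$

*In particular, the choice $\lambda=c\min\{\zeta/T,1/T^2\}$ gives error at least $cc'\min\{\zeta/T,1/T^2\}$.*

With $\delta$-close Hessians, $O(\sqrt{\delta/\epsilon})$ rounds suffice [13]. Now let the differences be perturbed by $\eta=\delta^2$. The theorem shows that $\Omega(\delta/\epsilon)$ rounds are needed for $\epsilon\ge\delta^2$, even if the Hessians were identical before the perturbation. In the strongly convex case, accuracy $\epsilon<c'\lambda$ requires

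$$\Omega\Big(\frac1{\sqrt\lambda}\min\Big\{1,\frac\zeta{\sqrt\epsilon}\Big\}\Big)$$

rounds. Hence, when $\delta\ge\sqrt\eta$, reaching an accuracy of order $\eta$ is about as hard as in the unrelated setting.

To see the idea of the proof, put $w_0=1$ and $(x)_+=\max\{x,0\}$, and consider

$$f_1=\sum_{t\text{ even}}(w_t-w_{t+1})_++\sum_{t\text{ odd}}(w_{t+1}-w_t)_+ ,$$

with $f_2$ defined by exchanging the parities. The sum $f_1+f_2$ is the chain $\sum_t|w_t-w_{t+1}|$, and each function pulls the next coordinate upward only at alternate steps. Yet $f_1-f_2$ is exactly affine. We flatten the kinks slightly and place this chain along a hidden path in a tree.

The difficulty is to conceal the path. To keep the difference almost affine, any decoy given to one machine must be given, almost unchanged, to the other. Independent inputs cannot work: each machine could compare its function with a fixed possible function of the other, broadcast the affine part, and thereby reveal $F$ up to $O(\eta)$. Exactly equal decoys fail as well, because linear sketches cancel them. We instead give the two machines slightly different weights on each decoy, and prove that the accumulated noise hides the path.

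## 4 A Matching Algorithm

**Theorem 3.** *For any $m$ and $d$, any $T\ge2$, and 1-Lipschitz, $(\delta,\eta)$-related functions, there is a deterministic $T$-round algorithm, sending one vector per machine per round, with error at most*

$$\min\Big\{\frac2T,\ \eta+\frac{8\zeta}T\Big\}.$$

*If the $\ell_i$ in Definition 1 may be arbitrary $\delta$-Lipschitz functions summing to zero, error $\eta+2\delta/T$ is attainable.*

A subgradient at one point need not reveal anything about $\ell_i$. Instead, machine $i$ computes

$$\mathbf c_i\in\arg\min_{\mathbf c}\ \max_{\mathbf w\in\mathcal W}\big(F_i(\mathbf w)-\langle\mathbf c,\mathbf w\rangle\big).\tag{1}$$

Up to a common shift, these vectors are within $4\sqrt\eta$ of the unknown slopes. The machines subtract them and run an accelerated proximal method, with a quadratic penalty on disagreement.

For 1-smooth functions, accelerated gradient descent [16] also gives error $2/T^2$. Combining the bounds yields the following.

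**Corollary 1.** *For even $m$, $T\ge2$, $\delta\ge0$, $\eta>0$ and sufficiently large dimension, the optimal worst-case error of $T$-round algorithms with $\mathrm{poly}(d)$ communication, on 1-Lipschitz $(\delta,\eta)$-related functions, is*

$$\Theta\Big(\min\Big\{\frac1T,\ \eta+\frac{\min\{\delta,\sqrt\eta\}}T\Big\}\Big).$$

*If the functions are also 1-smooth, the first term $1/T$ is replaced by $1/T^2$.*

For Lipschitz functions and $\delta\ge\sqrt\eta$, the error has three phases. It decreases as $\sqrt\eta/T$ until $T\approx1/\sqrt\eta$, stays at order $\eta$ until $T\approx1/\eta$, and then decreases as $1/T$.

When $\eta\ge\delta^2$, the last part of Thm. 3 shows that the corollary remains true for any larger class of $O(\delta)$-Lipschitz functions $\ell_i$. This includes the quadratic differences of [1]. In that regime, bounds on the second or higher derivatives of the $\ell_i$ give no benefit.

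The same proofs cover every notion of similarity between close values and close subgradients.

**Corollary 2.** *Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. In the model of Corollary 1, suppose only that each $F_i-F$ has modulus of continuity $\omega$ on $\mathcal W$. Then the optimal error is $\Theta(\omega(1/T))$.*

Finally, high dimension is necessary in Thm. 2. For $\zeta=\sqrt\eta\le1/T$, our proof of the bound $\Omega(\sqrt\eta/T)$ uses $d=\tilde O(T^4/\eta)$. In any dimension, error $\eta+2\eta\sqrt d/T$ is attainable (Appendix A.5). For fixed $T$, the dependence of the dimension on $\eta$ is therefore optimal up to logarithms.

## 5 Summary and Open Questions

We gave matching upper and lower bounds for local functions that are related up to an error in their values. Close values justify one-shot averaging, but give no help in going below its accuracy. Close Hessians allow much faster algorithms, but this advantage can be lost under a perturbation far smaller than the target accuracy.

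Several questions remain. When the differences are within $\eta\ll\delta^2$ of quadratics with coefficients of size $\delta$, our bounds do not match. We have not determined the smallest dimension, as a function of $T$, in which the lower bounds hold. It would also be interesting to prove them for empirical risks of linear predictors, since our hard functions have very long descriptions.

## A Proofs

### A.1 Pointer Chasing with Almost Equal Inputs

Fix positive integers $n,N,C$ with $n$ even, and let $V$ be the complete $N$-ary tree of depth $n$. For each internal node $v$, draw the following independently and uniformly:

- a child $\pi(v)$;
- a level $j_v\in\{0,\ldots,C-1\}$;
- two bits $\xi_v^1,\xi_v^2$.

The *hidden path* starts at the root $v_0$ and continues by $v_{t+1}=\pi(v_t)$. Given $\mathbf a,\mathbf b\in\{0,\ldots,C\}^n$, indexed by $0,\ldots,n-1$, assign weights to the internal nodes by

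$$(k_v^1,k_v^2)=\begin{cases}(a_t,b_t)&\text{if }v=v_t,\\(j_v+\xi_v^1,\ j_v+\xi_v^2)&\text{if $v$ is off the hidden path.}\end{cases}$$

The input $X_i$ of player $i\in\{1,2\}$ consists of all the weights $k_v^i$, together with $\pi(v)$ for those $v$ with $k_v^i>0$. The *hard distribution* uses

$$\mathbf a^*=(C,0,C,0,\ldots),\qquad\mathbf b^*=(0,C,0,C,\ldots).$$

**Lemma 1.** *Consider a deterministic protocol with $q<n/2$ messages, a fixed order of speakers, and at most $2^{B'}$ transcripts. Suppose its last message is a list of $S$ leaves. Under the hard distribution, the list contains $v_n$ with probability at most*

$$\frac SN+2^q\tau,\qquad\text{where }\ \tau=11C\sqrt{(4C)^nB'/N}.$$

We extend the protocol arbitrarily to inputs on which it is undefined. Let $Y$ consist of $\pi$ and the levels off the hidden path. Let $Q^s_{\mathbf a,\mathbf b}$ be the joint law of $Y$ and the first $s$ messages, omitting the superscript when $s=q$. We use total variation distance and the Hellinger metric, defined by $h^2(Q,Q')=1-\sum\sqrt{QQ'}$. These satisfy $\mathrm{TV}\le\sqrt2\,h$ and $h^2\le\mathrm{KL}$.

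Given $Y$, the two inputs are independent. The law of $X_1$ depends only on $\mathbf a$, and that of $X_2$ only on $\mathbf b$. Since the inputs producing a given transcript form a rectangle, each probability $Q^s_{\mathbf a,\mathbf b}(y,\Pi)$ is a factor independent of $\mathbf b$ times a factor independent of $\mathbf a$. This has two consequences.

First, if player 1 sends message $s+1$, its conditional law given $Y$ and the earlier messages does not depend on $\mathbf b$. Hence

$$\mathrm{TV}(Q^{s+1}_{\mathbf a,\mathbf b},Q^{s+1}_{\mathbf a,\mathbf b'})\le\mathrm{TV}(Q^{s}_{\mathbf a,\mathbf b},Q^{s}_{\mathbf a,\mathbf b'}),\tag{2}$$

and symmetrically for player 2.

Second, the arithmetic-geometric mean inequality gives, pointwise,

$$\sqrt{Q_{\mathbf a,\mathbf b}Q_{\mathbf a',\mathbf b}}+\sqrt{Q_{\mathbf a,\mathbf b'}Q_{\mathbf a',\mathbf b'}}\ge2\sqrt{Q_{\mathbf a,\mathbf b}Q_{\mathbf a',\mathbf b'}}.$$

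Summing yields the following inequality of [3]:

$$h(Q_{\mathbf a,\mathbf b'},Q_{\mathbf a',\mathbf b'})\le\sqrt2\,h(Q_{\mathbf a,\mathbf b},Q_{\mathbf a',\mathbf b'}).\tag{3}$$

The next lemma says that if neither player sees some pointer on the path, the weights below it have almost no effect.

**Lemma 2.** *Suppose $a_t=b_t=0$. Changing the entries of $\mathbf a$ and $\mathbf b$ after index $t$ changes $Q_{\mathbf a,\mathbf b}$ by at most $\tau$ in total variation. Moreover, under $Q_{\mathbf a,\mathbf b}$ the list contains $v_n$ with probability at most $S/N+\tau$.*

*Proof.* Keep the entries up to index $t$ fixed, and write $Q[\mathbf x,\mathbf y]$ for the law when the remaining entries are $\mathbf x$ and $\mathbf y$.

Consider an auxiliary experiment in which only $v_0,\ldots,v_t$ receive prescribed weights, while every other internal node receives $(j_v+\xi_v^1,j_v+\xi_v^2)$. Let $\Pi$ be the transcript. Let $Y'$ consist of all pointers except $\pi(v_t)$, and all levels except those of $v_0,\ldots,v_t$. For $1\le\iota\le N$, start at the $\iota$-th child of $v_t$, follow $\pi$, and let $Z_\iota$ list both players' bits at the internal nodes visited. Given $Y'$, the $Z_\iota$ are independent, so

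$$\sum_{\iota=1}^NI(Z_\iota;\Pi\mid Y')\le H(\Pi)\le B'.$$

Neither input contains $\pi(v_t)$. Its index among the children of $v_t$ is therefore uniform, and independent of $Y'$, the bits and $\Pi$ jointly. Let $J$ and $Z$ be the levels and bits at $v_{t+1},\ldots,v_{n-1}$. They are uniform, and $J,Z,Y$ are independent. Knowing $Y'$ and $\pi(v_t)$ is equivalent to knowing $(Y,J)$, and thus

$$I(Z;Y,\Pi\mid J)=I(Z;\Pi\mid Y,J)\le B'/N.$$

Conditioned on $J=\mathbf j$ and $Z=(\mathbf z,\mathbf z')$, the pair $(Y,\Pi)$ has law $Q[\mathbf j+\mathbf z,\mathbf j+\mathbf z']$. Each such conditioning has probability at least $(4C)^{-n}$. Writing the mutual information as an average of KL divergences, we see that each of these laws is within Hellinger distance $\kappa=\sqrt{(4C)^nB'/N}$ of the law given $J=\mathbf j$ alone.

If $\|\mathbf x-\mathbf y\|_\infty\le1$, both vectors have the form $\mathbf j+\mathbf z$ for a common $\mathbf j$, so $h(Q[\mathbf x,\mathbf x],Q[\mathbf y,\mathbf y])\le2\kappa$. Any two vectors are joined by at most $C$ such steps. Together with (3), this gives, for all $\mathbf x,\mathbf y$,

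$$h(Q[\mathbf x,\mathbf x],Q[\mathbf y,\mathbf y])\le2C\kappa,\qquad h(Q[\mathbf x,\mathbf y],Q[\mathbf y,\mathbf y])\le2\sqrt2\,C\kappa.$$

Any two of the laws $Q[\cdot,\cdot]$ are therefore within total variation $\sqrt2(2+4\sqrt2)C\kappa\le\tau$.

In the auxiliary experiment, $v_{t+1}$ is a uniform child of $v_t$ given $(v_t,\Pi)$, so the list contains $v_n$ with probability at most $S/N$. The law of $(Y,\Pi)$ in that experiment is a mixture of the $Q[\cdot,\cdot]$, and $Y$ determines $v_n$. The second claim follows. ∎

*Proof of Lemma 1.* Let $D_s$ be the diameter, in total variation, of the set of laws $Q^s_{\mathbf a,\mathbf b}$ for which $(\mathbf a,\mathbf b)$ agrees with $(\mathbf a^*,\mathbf b^*)$ at all indices below $2s$. Then $D_0=0$. We claim that $D_{s+1}\le2D_s+\tau$.

Suppose player 1 sends message $s+1$; the other case is symmetric. Take two pairs $(\mathbf a,\mathbf b)$ and $(\mathbf a',\mathbf b')$ that agree with $(\mathbf a^*,\mathbf b^*)$ below index $2s+2$. Let $\mathbf b^0$ be $\mathbf b^*$ with all entries from index $2s$ onward set to zero.

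By (2), replacing $\mathbf b$ or $\mathbf b'$ by $\mathbf b^0$ changes the corresponding law $Q^{s+1}$ by at most $D_s$. At one index $t\in\{2s,2s+1\}$ we have $a_t=a'_t=b^0_t=0$, and $\mathbf a,\mathbf a'$ agree up to $t$. Lemma 2 gives $\mathrm{TV}(Q^{s+1}_{\mathbf a,\mathbf b^0},Q^{s+1}_{\mathbf a',\mathbf b^0})\le\tau$, which proves the claim.

It follows that $D_q\le(2^q-1)\tau$. Setting both entries at index $2q<n$ to zero thus changes $Q_{\mathbf a^*,\mathbf b^*}$ by at most this amount. The second part of Lemma 2 completes the proof. ∎

### A.2 Embedding the Tree

Given $T,B$, a threshold $\gamma\in(0,1)$ and a radius $R\ge1$, set

$$n=4T+4,\qquad S=\lceil2nR^2/\gamma^2\rceil,\qquad C=\lceil4S\sqrt nR/\gamma\rceil,\qquad N=B^2(4C)^{8n}.$$

Note that $8\le n\le8T$. Fix unit vectors $\mathbf u_v\in\mathbb R^d$, one for each non-root node, with pairwise inner products at most $\gamma/(2n)$ in absolute value, and such that

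$$\Big\|\sum_vz_v\mathbf u_v\Big\|^2\le2\|\mathbf z\|^2\quad\text{whenever $\mathbf z$ has at most $10S$ nonzero entries.}\tag{4}$$

Independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have both properties with positive probability once $d$ exceeds a constant multiple of $nS\log|V|$. The first follows from Hoeffding's inequality. The second is the restricted isometry property, which holds with high probability for sparsity $s$ when $d$ exceeds a constant multiple of $s\log|V|$ [4]. Since $\log|V|=O(n^2\log C+n\log B)$, dimension $\mathrm{poly}(T,R,1/\gamma)\log(2B)$ suffices.

Define $p_v(\mathbf w)=\sqrt n\langle\mathbf u_v,\mathbf w\rangle$ for non-root nodes, and $p_{v_0}\equiv1$. Call $v$ *heavy* at $\mathbf w$ if $|p_v(\mathbf w)|>\gamma$. If $\|\mathbf w\|\le R$, then (4) bounds the sum of $p_v^2$ over any $S$ non-root nodes by $2nR^2\le S\gamma^2$. Hence at most $S$ nodes are heavy, counting the root.

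The bound on inner products shows that $\mathbf w^\circ=(n(1+\gamma/2))^{-1/2}\sum_{t=1}^n\mathbf u_{v_t}$ satisfies

$$\|\mathbf w^\circ\|\le1,\qquad\big|p_v(\mathbf w^\circ)-\mathbf 1\{v\text{ is on the hidden path}\}\big|\le\gamma\quad\text{for all }v.\tag{5}$$

**Lemma 3.** *Under the hard distribution, give half the machines a function determined by $X_1$, and the other half a function determined by $X_2$. If a $(T,B)$-algorithm outputs a point $\mathbf w$ of norm at most $R$, then $p_{v_n}(\mathbf w)\le\gamma$ with probability at least $1-\gamma$.*

*Proof.* Fix the algorithm's randomness. The two players simulate it with $2T$ messages. The player holding the output then sends the list of heavy leaves, padded to length $S$. Lemma 1 applies with $q=2T+1$ and $B'=B+Sn\log_2N\le4BC^2\sqrt N$. Our parameters give

$$2^q\tau\le22\,C^2\,2^n(4C)^{-3n/2}\le\frac1{2C},\qquad\frac SN\le\frac1{2C}.$$

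Since $1/C\le\gamma$, averaging over the randomness proves the lemma. ∎

Below we bound the expected error under the hard distribution. Some instance in its support then has at least that error.

### A.3 Proof of Thm. 1

Take $R=1$ and $\gamma=\alpha/(8n)$. Say that player 1 *owns* the even indices in $\{0,\ldots,n-1\}$, and player 2 the odd ones. For a root-to-leaf path $P=(P_0,\ldots,P_n)$, define the affine function

$$g_P^i=\sum_{t\text{ owned by }i}(p_{P_t}-p_{P_{t+1}}).$$

Let $\mathcal P_i$ be the set of paths for which $k^i_{P_t}>0$ and $P_{t+1}=\pi(P_t)$ at every $t$ owned by $i$. This set is determined by $X_i$ and contains the hidden path. Define

$$U=\max\Big\{0,\ \max_{i,P}g_P^i-1\Big\},\qquad f_i=\max\Big\{U,\ \max_{P\in\mathcal P_i}g_P^i\Big\},$$

where the maximum in $U$ is over all paths. These functions are convex, and $\frac32n$-Lipschitz on $\mathbb R^d$ by (4). Also $U\le f_i\le U+1$, so $|f_1-f_2|\le1$ everywhere.

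Choosing the hidden path in both maxima and telescoping gives

$$f_1+f_2\ge1-p_{v_n}.$$

Now evaluate at $\mathbf w^\circ$. By (5), $g_P^i(\mathbf w^\circ)$ is within $n\gamma$ of 1 if $P$ leaves the hidden path at a step owned by $i$, and within $n\gamma$ of 0 otherwise. Paths in $\mathcal P_i$ fall in the second case. Therefore $f_i(\mathbf w^\circ)\le n\gamma$.

For $\sigma>0$, give the two halves of the machines $F_1=2\sigma f_1$ and $F_2=2\sigma f_2$. Then $F=\sigma(f_1+f_2)$, each $F_i$ is $3\sigma n$-Lipschitz, and $|F_i-F|\le\sigma$. Since suboptimality is nonnegative, Lemma 3 shows that the error is at least

$$(1-\gamma)\,\sigma(1-\gamma-2n\gamma)\ge(1-\alpha/2)\sigma.\tag{6}$$

The choice $\sigma=\min\{\eta,1/(24T)\}$ proves the first claim.

For the second, take $\sigma=\min\{\eta,\alpha/(24T)^2\}$ and replace $F_i$ by its Moreau envelope $\min_{\mathbf w'}F_i(\mathbf w')+\frac12\|\mathbf w-\mathbf w'\|^2$. The envelopes are convex, 1-smooth and 1-Lipschitz, and still differ by at most $2\sigma$. Each lies below $F_i$ by at most $(3\sigma n)^2/2\le\alpha\sigma/2$. The bound (6) therefore decreases by at most $\alpha\sigma/2$. ∎

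### A.4 Proof of Thm. 2

Take $\gamma\le1/(14n)$ and $R\ge1$, to be specified at the end. For an internal node $v$, let $\Gamma_v$ consist of $v$ and its children. Define a smoothed maximum and a smoothed hinge by

$$M_v=\gamma+\max_{\mathbf z\ge0,\ \sum z_u\le1}\ \sum_{u\in\Gamma_v}\Big(z_u(p_u-\gamma)-\frac\gamma2z_u^2\Big),\qquad\phi(s)=\max_{z\in[0,1]}\Big(z(s-2\gamma)-\frac\gamma2z^2\Big).$$

As functions of $\mathbf p=(p_u)_{u\in V}$ and $s$ respectively, both are convex and $(1/\gamma)$-smooth, with gradient equal to the maximizer. In particular, $0\le\phi'\le1$, and $\nabla M_v$ has norm at most 1 and is supported on heavy nodes. Moreover, $\phi$ is nonnegative and vanishes for $s\le2\gamma$, and

$$\max_{u\in\Gamma_v}p_u-\frac\gamma2\le M_v\le\max\Big\{\gamma,\max_{u\in\Gamma_v}p_u\Big\},\qquad-\frac{5\gamma}2\le\phi(s)-s\le\frac\gamma2\quad\text{for }s\ge-\frac\gamma2.\tag{7}$$

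Define

$$s_v^i=M_v-\Big(1-\frac{k_v^i}C\Big)p_v-\frac{k_v^i}C\,p_{\pi(v)},\qquad f_i=\sum_{v\text{ internal}}\phi(s_v^i).$$

The function $f_i$ is convex and nonnegative. It is determined by $X_i$, because $\pi(v)$ is not needed when $k_v^i=0$. By (7), we always have $s_v^i\ge-\gamma/2$.

Call $v$ *active* if $\Gamma_v$ contains a heavy node. For $\|\mathbf w\|\le R$, at most $2S$ nodes are active. An inactive node has $s_v^i\le2\gamma$, so it contributes nothing to $f_i$ or its gradient.

**The difference is almost affine.** Let

$$\ell=\sum_{t=0}^{n-1}(-1)^t(p_{v_t}-p_{v_{t+1}}).$$

This function is affine in $\mathbf w$, and (4) gives $\|\nabla\ell\|\le3n$.

On the hidden path, $s^1_{v_t}-s^2_{v_t}$ equals the $t$-th summand of $\ell$. By (7), $\phi(s^1_{v_t})-\phi(s^2_{v_t})$ is within $3\gamma$ of that summand. Off the path we have $|k_v^1-k_v^2|\le1$, so each active node contributes at most $2\sqrt nR/C$ to $|f_1-f_2|$. Hence, for $\|\mathbf w\|\le R$,

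$$|f_1-f_2-\ell|\le3n\gamma+4S\sqrt nR/C\le4n\gamma.\tag{8}$$

**Smoothness.** As a function of $\mathbf p$, $s_v^i$ has gradient norm at most 2, so $\phi(s_v^i)$ is $(5/\gamma)$-smooth. The sets $\Gamma_v$ are disjoint among nodes of even depth, and also among nodes of odd depth. Thus $f_i$ is convex and $(10/\gamma)$-smooth as a function of $\mathbf p\in\mathbb R^V$.

Let $\mathbf g$ be its gradient in $\mathbf p$. For $\|\mathbf w\|\le R$, this vector is supported on heavy nodes, active nodes, and the images of active nodes under $\pi$. These number at most $5S$. Write $\Delta$ for the change between two points of norm at most $R$. By (4) and co-coercivity of the gradient of a smooth convex function,

$$\|\Delta\nabla f_i\|^2\le2n\|\Delta\mathbf g\|^2\le\frac{20n}\gamma\langle\Delta\mathbf g,\Delta\mathbf p\rangle=\frac{20n}\gamma\langle\Delta\nabla f_i,\Delta\mathbf w\rangle .$$

So $f_i$ is $(20n/\gamma)$-smooth in $\mathbf w$ on this ball. At the origin only the root is active, and $\|\nabla f_i(\mathbf 0)\|\le2\sqrt{2n}\le n$.

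**Suboptimality.** By (5), all nodes off the hidden path are inactive at $\mathbf w^\circ$, and those on it have $s_v^i\le(1+\gamma)-(1-\gamma)=2\gamma$. Hence $f_1(\mathbf w^\circ)=f_2(\mathbf w^\circ)=0$. At any point, (7) gives

$$\phi(s^1_{v_t})+\phi(s^2_{v_t})\ge2M_{v_t}-p_{v_t}-p_{v_{t+1}}-5\gamma\ge p_{v_t}-p_{v_{t+1}}-6\gamma.$$

Summing over $t$, we obtain

$$f_1+f_2\ge1-7n\gamma\ge\tfrac12\qquad\text{whenever }p_{v_n}\le\gamma.\tag{9}$$

**Scaling.** Take $c=1/(2940\cdot64)$, so that $\lambda\le1/(2940n^2)$. Set

$$\gamma=210\lambda n,\qquad r=\min\Big\{1,\frac\zeta{46\lambda n}\Big\},\qquad R=\frac1r .$$

Then $\gamma\le1/(14n)$, as required. Give the two halves of the machines

$$F_i(\mathbf w)=5\lambda r^2f_i(\mathbf w/r)+\frac\lambda2\|\mathbf w\|^2,\qquad i=1,2.$$

These functions are $\lambda$-strongly convex. On $\mathcal W$ their smoothness is at most $100/210+\lambda\le1/2$, and $\|\nabla F_i(\mathbf 0)\|\le5\lambda rn\le1/2$. They are therefore 1-smooth and 1-Lipschitz.

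In Definition 1, take the affine functions $\pm\frac52\lambda r^2\ell(\mathbf w/r)$ for the two halves. Their slopes are at most $\frac{15}2\lambda rn\le\delta$. By (8), the remainder is at most $2100(\lambda rn)^2\le\zeta^2\le\eta$. So the functions are $(\delta,\eta)$-related.

Finally, apply Lemma 3 to $\hat{\mathbf w}/r$. By (9), and since $F\ge0$,

$$\mathbb E[F(\hat{\mathbf w})]\ge(1-\gamma)\cdot\tfrac54\lambda r^2\ge\lambda r^2,\qquad\min_{\mathcal W}F\le F(r\mathbf w^\circ)\le\tfrac12\lambda r^2.$$

The error is thus at least $\frac12\lambda r^2=\frac12\min\{\lambda,\ \zeta^2/(46^2\lambda n^2)\}$. Since $n\le8T$, the theorem follows. ∎

### A.5 Proofs of Thm. 3 and the Corollaries

Throughout, a bar denotes an average over the machines.

**Lemma 4.** *Let $\eta_0\ge0$ and $\zeta_0>0$. Suppose each machine $i$ knows a vector $\mathbf c_i$ such that, for all $\mathbf w_1,\ldots,\mathbf w_m\in\mathcal W$,*

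$$F(\bar{\mathbf w})\le\eta_0+\frac1m\sum_i\Big(F_i(\mathbf w_i)-\langle\mathbf c_i,\mathbf w_i-\bar{\mathbf w}\rangle+\zeta_0\|\mathbf w_i-\bar{\mathbf w}\|\Big).\tag{10}$$

*Then error $\eta_0+2\zeta_0/T$ is attainable in $T\ge2$ rounds, with one vector per machine per round.*

*Proof.* Equip $(\mathbb R^d)^m$ with the squared norm $\frac1m\sum_i\|\mathbf w_i\|^2$, and minimize over $\mathcal W^m$ the function

$$\Phi=\frac1m\sum_iF_i(\mathbf w_i)+\frac1m\sum_i\Big(\frac\mu2\|\mathbf w_i-\bar{\mathbf w}\|^2-\langle\mathbf c_i,\mathbf w_i-\bar{\mathbf w}\rangle\Big).$$

Taking all points equal shows that $\min\Phi\le\min_{\mathcal W}F$. By (10), $F(\bar{\mathbf w})\le\Phi+\eta_0+\zeta_0^2/(2\mu)$.

The second sum is convex and $\mu$-smooth, with gradient components $\mu(\mathbf w_i-\bar{\mathbf w})-(\mathbf c_i-\bar{\mathbf c})$. The proximal step for the first sum and the constraints is local. Started at zero, $k$ accelerated proximal gradient steps give $\Phi-\min\Phi\le2\mu/(k+1)^2$ [6, Thm. 4.4].

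The first step needs a round to compute $\bar{\mathbf c}$, and each later step needs a round to average the current query points. One more round produces the output $\bar{\mathbf w}$. Taking $k=T-1$ and $\mu=\zeta_0T/2$ proves the bound. ∎

The method tolerates polynomially small gradient errors [19, Prop. 2], so logarithmic precision per coordinate suffices.

For a function $G$, write $\rho_G(\mathbf c)=\max_{\mathbf w\in\mathcal W}(G(\mathbf w)-\langle\mathbf c,\mathbf w\rangle)$. This is convex and coercive in $\mathbf c$.

**Lemma 5.** *Let $G$ be convex and 1-Lipschitz, let $\mathbf c$ minimize $\rho_G$, and let $\eta\le1$. If $\rho_G(\mathbf c+\mathbf e)\le\rho_G(\mathbf c)+2\eta$, then $\|\mathbf e\|\le4\sqrt\eta$.*

*Proof.* We have $G(\mathbf 0)+\|\mathbf c\|-1\le\rho_G(\mathbf c)\le\rho_G(\mathbf 0)\le G(\mathbf 0)+1$, so $\|\mathbf c\|\le2$.

The directional derivative of $\rho_G$ at $\mathbf c$ along $\mathbf e$ is nonnegative. By Danskin's theorem, some maximizer $\mathbf w$ in the definition of $\rho_G(\mathbf c)$ therefore has $\langle\mathbf e,\mathbf w\rangle\le0$. Choose $\mathbf z\in\partial G(\mathbf w)-\mathbf c$. Then $\|\mathbf z\|\le3$, and for all $\mathbf w'\in\mathcal W$,

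$$\rho_G(\mathbf c)\ge G(\mathbf w')-\langle\mathbf c,\mathbf w'\rangle\ge\rho_G(\mathbf c)+\langle\mathbf z,\mathbf w'-\mathbf w\rangle .$$

Comparing the outer terms forces $\mathbf z=\|\mathbf z\|\mathbf w$, so $\langle\mathbf z,\mathbf e\rangle\le0$. Now subtract $\langle\mathbf e,\mathbf w'\rangle$ in the second inequality and maximize over $\mathbf w'$. This gives

$$2\eta\ge\rho_G(\mathbf c+\mathbf e)-\rho_G(\mathbf c)\ge\|\mathbf z-\mathbf e\|-\|\mathbf z\|\ge\sqrt{\|\mathbf z\|^2+\|\mathbf e\|^2}-\|\mathbf z\|.$$

Hence $\|\mathbf e\|^2\le4\eta\|\mathbf z\|+4\eta^2\le16\eta$. ∎

*Proof of Thm. 3.* Since each $F_i$ is 1-Lipschitz, (10) holds with $\mathbf c_i=\mathbf 0$, $\eta_0=0$ and $\zeta_0=1$. This gives error $2/T$. For the remaining bounds, convexity and $\sum_i\ell_i=0$ imply

$$F(\bar{\mathbf w})\le\frac1m\sum_iF(\mathbf w_i)\le\eta+\frac1m\sum_i\big(F_i(\mathbf w_i)-\ell_i(\mathbf w_i)+\ell_i(\bar{\mathbf w})\big).\tag{11}$$

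For any $\delta$-Lipschitz $\ell_i$, this yields (10) with $\mathbf c_i=\mathbf 0$, $\eta_0=\eta$ and $\zeta_0=\delta$.

Now let the $\ell_i$ be affine. We may assume $\eta\le1$, since otherwise $2/T<\eta$. Choose $\mathbf c_i$ by (1), and let $\mathbf c$ minimize $\rho_F$. Up to an additive constant, $\rho_{F_i}(\cdot+\nabla\ell_i)$ is within $\eta$ of $\rho_F$. Thus $\mathbf c_i-\nabla\ell_i$ minimizes $\rho_F$ up to $2\eta$, and Lemma 5 gives

$$\|\mathbf c_i-\nabla\ell_i-\mathbf c\|\le4\sqrt\eta .$$

Since $\sum_i\langle\mathbf c,\mathbf w_i-\bar{\mathbf w}\rangle=0$, (11) yields (10) with $\eta_0=\eta$ and $\zeta_0=4\sqrt\eta$.

Lemma 4, applied with the best of these three choices, proves the theorem. If $\zeta_0=0$, (10) shows directly that averaging the minimizers of $F_i-\langle\mathbf c_i-\bar{\mathbf c},\cdot\rangle$ has error at most $\eta$. ∎

For the dimension-dependent bound in Sec. 4, use instead $\mathbf c_i=d\,\mathbb E[F_i(\mathbf u)\mathbf u]$ and $\mathbf c=\bar{\mathbf c}$, with $\mathbf u$ uniform on the unit sphere. Then $\|\mathbf c_i-\nabla\ell_i-\mathbf c\|\le d\eta\,\mathbb E|u_1|\le\eta\sqrt d$, and the same argument applies.

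*Proof of Corollary 1.* The upper bounds are Thm. 3 and accelerated gradient descent. For the lower bounds, first suppose $\zeta=0$ or $\zeta>1/T$. Then $\zeta/T\le\eta$, and Thm. 1 with $\alpha=1/2$ suffices. Otherwise Thm. 2 gives $\Omega(\zeta/T)$, and we take the larger of this bound and that of Thm. 1. ∎

*Proof of Corollary 2.* Let $\omega_T=\omega(1/T)$. Concavity and monotonicity give

$$\omega_T\min\{1,Tx\}\le\omega(x)\le\omega_T(1+Tx).$$

Inequality (11) holds with $\ell_i=F_i-F$ and $\eta=0$. It yields (10) with $\mathbf c_i=\mathbf 0$, $\eta_0=\omega_T$ and $\zeta_0=T\omega_T$, so error $3\omega_T$ is attainable.

Conversely, in the first construction of Appendix A.3, each $F_i-F$ is bounded by $\sigma$ and is $24\sigma T$-Lipschitz. For $\sigma=\omega_T/24$ it therefore has modulus of continuity $\omega$, and (6) gives error at least $\omega_T/48$. ∎
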